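\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cvx}{\mathrm{cvx}}
\newcommand{\flt}{\mathrm{flat}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Low-Dimensional Convex Surrogates: Flat Certificate Approach and Polynomial Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to polynomial factors, how many parameters convex risk minimization needs in order to approximate a given statistic or optimal decision. The standard lower bound says that a convex surrogate of dimension $k$ exists only if every distribution lies in a flat of codimension at most $k$ on which one report stays correct. We prove a converse. Whenever a target on $n$ outcomes passes this test, it has a smooth and strongly convex surrogate of dimension $\mathrm{poly}(k,\log n,1/\eps)$ whose prediction is correct for a distribution within $\eps$ of the true one. For a bounded target loss, the excess risk is at most $\eps$. The target needs no regularity, and the bound does not depend on the number of reports. In particular, estimating equations, learning under expectation constraints and deterministic statistical query algorithms all reduce to one unconstrained convex risk minimization of polynomial dimension. We also show that the polynomial dependence on $\log n$ and on $1/\eps$ is necessary, and that surrogates based on fixed linear embeddings can be exponentially larger.
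\end{abstract}

\section{Introduction}

We study the number of parameters needed to compute a target by convex risk minimization. Let $\Delta$ be the set of distributions on $\mathcal{Y}=\{1,\dots,n\}$, $n\ge2$, and let $\Delta^\circ$ consist of those with full support. A \emph{property} $\gamma$ assigns to each $p\in\Delta$ a nonempty set $\gamma(p)\subseteq\mathcal{R}$ of correct reports. A \emph{convex surrogate} for $\gamma$ consists of a loss $L:\R^d\times\mathcal{Y}\to\R$, convex in its first argument, and a link $\psi:\R^d\to\mathcal{R}$ such that
\begin{equation}\label{problem}
\emptyset\ne\psi\Big(\operatorname*{argmin}_{z\in\R^d}L(z,p)\Big)\subseteq\gamma(p)\quad\text{for all }p\in\Delta,
\qquad L(z,p):=\sum_yp_yL(z,y).
\end{equation}
We write $\cvx(\gamma)$ for the least possible $d$. This is the convex elicitation complexity of \cite{FFW21}.

The setting covers classification, ranking and structured prediction, where $\gamma(p)$ is the set of minimizers of a target risk \cite{RA16,AA15}. It also covers the estimation of statistics and risk measures \cite{LPS08,FK21}. Dimension $n-1$ always suffices, but $n$ is often exponential in the size of the problem. Determining how many parameters risk minimization needs for a given statistic was posed as an open problem in \cite{FKB16}.

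The standard lower bound is geometric. A \emph{$k$-flat} through $p$ is a set $\{q\in\Delta:Wq=Wp\}$ with $W\in\R^{k\times n}$. Define
\begin{equation}\label{flatdef}
\flt(\gamma):=\min\Big\{k:\ \text{every }p\in\Delta^\circ\text{ lies in a $k$-flat }F\text{ with }\bigcap_{q\in F}\gamma(q)\ne\emptyset\Big\}.
\end{equation}
Thus $\flt(\gamma)$ is the number of expectations needed to \emph{certify} a correct report. Extending \cite{RA16,AA15}, the work \cite{FFW21} shows that $\flt(\gamma)\le\cvx(\gamma)$. To our knowledge, the only upper bounds that apply to every target come from estimating a fixed vector of expectations \cite{RAT13,RA16,AA15}, and these can be far above $\flt(\gamma)$. This raises a basic question: {\it Are flats the only obstruction to a low-dimensional convex surrogate?}

If the report must be exactly correct, there are other obstructions. Some pairs of risk measures are identified by two equations and yet are not elicitable \cite{FH24}. Two equations identify the $j$-th central moment together with the mean, while its identifiable elicitation complexity is $j$ \cite{Jia26}. Theorem \ref{thm:lower} below gives a property with $\flt(\gamma)=1$ and $\cvx(\gamma)=n-1$. A learner, however, can tolerate a small error. Accordingly, let
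\[
\gamma^\eps(p):=\bigcup\big\{\gamma(q):\ q\in\Delta,\ \|q-p\|_1\le\eps\big\}.
\]
For a target loss with values in $[0,1]$, each report in $\gamma^\eps(p)$ has excess risk at most $\eps$. The question then becomes: {\it Once a small error is allowed, does a short certificate always yield a low-dimensional convex surrogate?}

\begin{table}[t]
\caption{Upper bounds on the prediction dimension. In the third row, $j$ is the dimension of the underlying loss. The rank can be of order $n$ when $\flt(\gamma)\le3$; see Proposition \ref{prop:linear}.}
\label{tab}
\begin{center}
\begin{tabular}{lllcc}
\toprule
\bf Work & \bf Target & \bf Dimension & \bf Convex & \bf Error\\
\midrule
\cite{RAT13,RA16} & any target loss & rank of the loss matrix & yes & $0$\\
\cite{RTA18} & abstain loss, cost $\le1/2$ & $\lceil\log_2n\rceil$ & yes & $0$\\
\cite{FK21} & Bayes risks & $j+1$ & not in general & $0$\\
This paper & any property $\gamma$ & $\mathrm{poly}(\flt(\gamma),\log n,1/\eps)$ & yes & $\eps$\\
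\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Main Contributions}

The answer to the second question is yes. Multiplicative weights can find a certificate through a short sequence of adaptive queries. The difficulty is that this search branches discontinuously, whereas the minimizer of a strongly convex risk moves continuously with $p$. Interpolating between the branches directly costs a factor exponential in the length of the search. We avoid this cost by covering the simplex with small cells that need only polynomially many colors.

Our results are as follows, and Table \ref{tab} compares them with earlier constructions.
\begin{itemize}
\item For every property $\gamma$ and every $\eps\in(0,1]$, we prove
\[
\flt(\gamma^\eps)\le\cvx(\gamma^\eps)\le C\,(\flt(\gamma)+1)^{10}\,\eps^{-16}\log^4n,
\]
where $C$ is an absolute constant. The upper bound is the new part. To our knowledge, it is the first general converse to the flat lower bound.
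\item For target losses, we obtain the same characterization in terms of excess risk, together with a regret transfer inequality.
\item We show that the dimension must in general grow at least linearly in $\log n$ and in $1/\eps$, even for target losses with certificates of constant size.
\item We exhibit a target loss for which our surrogate has dimension $O(\log^4n)$, whereas every fixed linear embedding of the same accuracy has dimension at least $n/4$.
\end{itemize}

\subsection{Related Work}

{\bf Prediction Dimension.} Convex calibration dimension is studied in \cite{RA16}, and elicitation complexity in \cite{LPS08,FK21}. The closest work to ours is \cite{FFW21}, which unifies their lower bounds through flats. Logarithmic dimension was known for particular targets, such as the abstain loss \cite{RTA18}, classification under low noise \cite{AA15}, and sparse multi-label prediction \cite{HKLZ09}.

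{\bf Statistical Queries.} Reconstructing a distribution from a few violated tests by multiplicative weights is the method of \cite{HR10}. Feldman \cite{Fel17} uses it to characterize statistical query complexity, and Lemma \ref{lem:few} is an instance of that argument. Convex risk minimization can be carried out with statistical queries \cite{FGV17}. Our construction gives a reduction in the opposite direction for deterministic algorithms.

{\bf Other Tools.} Lemma \ref{lem:cover} uses a regularized Lagrangian with bounded multipliers. This device appears in maximum entropy estimation \cite{DPS07} and, for constraints that couple two levels, in \cite{YYZZ24}. The lemma also uses Maurey's sampling argument \cite{Pis81}, and it combines the Johnson--Lindenstrauss lemma with Kirszbraun's theorem as \cite{CDPW22} does for subsets of a Hilbert space. Two of our lower bounds follow B\'ar\'any's proof of Kneser's conjecture; see \cite{Mat03}.

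\section{Flat Certificate Approach}\label{sec:approach}

This section constructs the surrogate. We fix a property with $\flt(\gamma)\le k$ and a tolerance $\eps\in(0,1]$, and set
\begin{equation}\label{params}
\kappa:=k+2,\qquad \tau:=\frac{\eps^2}{288(k+1)},\qquad T:=\Big\lfloor\frac{2\log n}{\tau^2}\Big\rfloor+1 .
\end{equation}
Logarithms are natural unless a base is shown, and $\pi$ is the uniform distribution. A \emph{test matrix} is a matrix in $\R^{\kappa\times n}$ whose columns have $\ell_1$-norm at most one. For $q\in\Delta$ and $g\in[-1,1]^n$, let $U(q,g)$ be the distribution proportional to $(q_ye^{\tau g_y})_y$.

\subsection{Reformulation via Robust Certificates}

A flat certifies a report only if its equations hold exactly, and the functions that define it may be very large on rare outcomes. We first replace it by a bounded test with a margin.

\begin{lemma}\label{lem:robust}
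For every $c\in\Delta^\circ$ there are a test matrix $\Phi_c$ and a report $r_c$ such that, for all $p\in\Delta$,
\[
\|\Phi_c(p-c)\|_1\le8\tau\quad\Longrightarrow\quad r_c\in\gamma^\eps(p).
\]
\end{lemma}

Fix such a pair for every $c$. A finite family of controlled size already serves the whole simplex.

\begin{lemma}\label{lem:few}
There is a set $\mathcal{C}\subset\Delta^\circ$ with $|\mathcal{C}|\le2^{\kappa T}$ such that every $p\in\Delta$ satisfies $\|\Phi_c(p-c)\|_1\le\tau$ for some $c\in\mathcal{C}$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:cert}.

\subsection{Smooth Selection of Certificates}

For a nonempty finite set $\G=-\G\subset[-1,1]^n$, define the seminorm $\|x\|_\G:=\max_{g\in\G}\ip{g}{x}$. Note that $\|x\|_\G\le\|x\|_1$. We relax the constraints $\ip{g}{q}=\ip{g}{p}$, $g\in\G$, through the min-max problem
\begin{equation}\label{lagr}
\min_{q\in\Delta}\ \max_{g\in\operatorname{conv}\G}\ \big\{\KL(q\|\pi)+\Lambda\ip{g}{p-q}\big\},\qquad\Lambda:=\frac{\log n}{\tau}.
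\end{equation}
Its solution $q(p)$ is continuous in $p$ and close to $p$ in $\|\cdot\|_\G$. Because the multipliers are bounded, the coordinatewise square roots $\sqrt{q(p)}$ form a Euclidean set with a small covering number. This leads to the key lemma, proved in Appendix \ref{app:cover}.

\begin{lemma}\label{lem:cover}
Suppose $|\G|\le M$, where $M\ge2$. For some $m=O(\tau^{-4}\log^2n\log M)$, the simplex is covered by finitely many nonempty compact sets, called cells, each with a color in $\{0,\dots,m\}$, such that
\begin{itemize}
\item[(i)] distinct cells of the same color are disjoint;
\item[(ii)] $\|p-p'\|_\G\le3\tau$ whenever $p$ and $p'$ belong to the same cell.
\end{itemize}
\end{lemma}

We apply the lemma to $\G:=\{\Phi_c^\top\sigma:c\in\mathcal{C},\ \sigma\in\{\pm1\}^\kappa\}$ with $M=2^{\kappa(T+1)}$, so that $\|x\|_\G=\max_{c\in\mathcal{C}}\|\Phi_cx\|_1$. For each cell $P$, let $c(P)\in\mathcal{C}$ be the element that Lemma \ref{lem:few} assigns to one point of $P$. By (ii),
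\begin{equation}\label{cellcert}
\|\Phi_{c(P)}(q-c(P))\|_1\le4\tau\qquad\text{for all }q\in P.
\end{equation}
By (i), there are compactly supported $C^\infty$ functions $\chi_P:\R^n\to[0,1]$ with $\chi_P=1$ on $P$ whose supports are disjoint within each color. Put
\[
A_i(q):=\sum_{P\text{ of color }i}\chi_P(q)\,\Phi_{c(P)},\qquad i=0,\dots,m.
\]
Each $A_i(q)$ is a test matrix, and it equals $\Phi_{c(P)}$ when $q$ lies in a cell $P$ of color $i$. Stack these blocks into $A(q)\in\R^{b\times n}$, where $b:=(m+1)\kappa$.

\subsection{The Proposed Surrogate}

For $e\in\R^b$, let $\|e\|_*$ be the largest $\ell_1$-norm of its $m+1$ blocks. Let $\Xi\subset\R^b$ consist of the vectors that have a sign vector in one block and zeros elsewhere, so that $\|e\|_*=\max_{v\in\Xi}\ip{v}{e}$. We use the smoothed maximizer
\[
\xi(e):=\frac{\sum_{v\in\Xi}v\,\exp(\beta\ip{v}{e})}{\sum_{v\in\Xi}\exp(\beta\ip{v}{e})},\qquad\beta:=\frac{\log|\Xi|}{\tau}.
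\]
The prediction encodes a \emph{transcript} $u=(u_1,\dots,u_T)\in(\R^b)^T$, in which $u_t$ is meant to answer the query $A(q_t)p$. Algorithm \ref{alg} decodes it.

\begin{algorithm}[h]
\caption{Transcript decoder}\label{alg}
\hspace*{0.02in}{\bf Input:} $u=(u_1,\dots,u_T)$; set $q_1=\pi$.
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State $e_t=u_t-A(q_t)q_t$;
\State $g_t=A(q_t)^\top\xi(e_t)$;
\State $q_{t+1}=U(q_t,g_t)$;
\EndFor
\State let $t$ be the first index minimizing $\|e_t\|_*$, and $P$ the first cell containing $q_t$;
\State \Return $r_{c(P)}$.
\end{algorithmic}
\end{algorithm}

Let $a_t(u,y)\in[-1,1]^b$ be the $y$-th column of $A(q_t)$. It depends on $u$ only through $u_1,\dots,u_{t-1}$. Fix a bounded $C^\infty$ function $\varphi:\R\to\R$ with $\varphi(x)=x$ on $[-2,2]$, $|\varphi'|\le1$ and $|\varphi''|\le1/2$, and apply it to vectors coordinatewise. For $\omega\in(0,1)$ and $z\in(\R^b)^T$, set $u_t:=\omega^{-t}z_t$ and define
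\begin{equation}\label{loss}
L(z,y):=\sum_{t=1}^T\omega^{2t}h_t(u,y),\qquad h_t(u,y):=\tfrac12\|u_t\|_2^2-\ip{\varphi(u_t)}{a_t(u,y)} .
\end{equation}
The link $\psi(z)$ is the output of Algorithm \ref{alg} on $u$. It is Borel measurable and takes finitely many values.

Given the earlier blocks, the expectation of $h_t$ is minimized by the true answer $u_t=A(q_t)p$. The loss (\ref{loss}) is therefore a single-level version of a hierarchy of $T$ problems, and the weights limit the influence of later levels on earlier ones.

\section{Dimension Analysis}

We now state the guarantees of the construction and show which of its costs are unavoidable.

\subsection{General Assumptions}

\begin{assumption}[{\bf Flat Certificates}]\label{as:flat}
The property satisfies $\flt(\gamma)\le k$, and $\eps\in(0,1]$.
\end{assumption}

The main theorem needs nothing else. The report set is arbitrary, level sets need not be convex, and the flats need not vary continuously. Statements about excess risk use the following setting.

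\begin{assumption}[{\bf Target Loss}]\label{as:loss}
The set $\mathcal{R}$ is finite, of any size, and $\ell:\mathcal{R}\times\mathcal{Y}\to[0,1]$.
\end{assumption}

Let $\reg_\ell(r,p):=\ell(r,p)-\min_{r'}\ell(r',p)$, and define $\reg_L(z,p)$ in the same way. For $\delta\ge0$, we write $\flt_\delta(\ell)$ and $\cvx_\delta(\ell)$ for the two dimensions of the property $p\mapsto\{r:\reg_\ell(r,p)\le\delta\}$.

\subsection{Characterization Results}

Call a transcript \emph{accurate for $p$} if the points $q_t$ that it generates satisfy $\|u_t-A(q_t)p\|_*\le\tau$ for all $t\le T$. The analysis rests on two lemmas, proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:decode}
Under Assumption \ref{as:flat}, if $u$ is accurate for $p\in\Delta$, then Algorithm \ref{alg} returns an element of $\gamma^\eps(p)$.
\end{lemma}

\begin{lemma}\label{lem:single}
For all sufficiently small $\omega>0$, the loss (\ref{loss}) is $C^\infty$ and satisfies $\frac14I\preceq\nabla_z^2L(z,y)\preceq2I$ for all $z$ and $y$. Moreover, there is $\eta>0$ such that, for all $p\in\Delta$, the transcript of every $z$ with $\reg_L(z,p)\le\eta$ is accurate for $p$.
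\end{lemma}

The main theorem and its corollary follow from these lemmas; see Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Under Assumption \ref{as:flat}, there are a dimension
\[
d\le C\,(k+1)^{10}\,\eps^{-16}\log^4n,
\]
a $C^\infty$ loss $L$ on $\R^d$ with $\frac14I\preceq\nabla_z^2L\preceq2I$, a link $\psi$ and a number $\eta>0$ such that
\[
\reg_L(z,p)\le\eta\quad\Longrightarrow\quad\psi(z)\in\gamma^\eps(p)\qquad\text{for all }z\in\R^d,\ p\in\Delta.
\]
\end{theorem}

\begin{corollary}\label{cor}
For every property $\gamma$, every $\delta\ge0$ and every $\eps\in(0,1]$,
\begin{equation}\label{sandwich}
\flt(\gamma^{\delta+\eps})\le\cvx(\gamma^{\delta+\eps})\le C\,(\flt(\gamma^\delta)+1)^{10}\,\eps^{-16}\log^4n .
\end{equation}
Under Assumption \ref{as:loss},
\begin{equation}\label{sandwichloss}
\flt_{\delta+\eps}(\ell)\le\cvx_{\delta+\eps}(\ell)\le C\,(\flt_\delta(\ell)+1)^{10}\,\eps^{-16}\log^4n,
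\end{equation}
and the surrogate behind this upper bound satisfies, for all $z$ and $p$,
\begin{equation}\label{transfer}
\reg_\ell(\psi(z),p)\le\delta+\eps+\eta^{-1}\reg_L(z,p).
\end{equation}
\end{corollary}

Consequently, a family of targets has convex surrogates of dimension $\mathrm{poly}(\log n,1/\eps)$ at every tolerance $\eps$ \emph{if and only if} it has flat certificates of size $\mathrm{poly}(\log n,1/\eps)$ at every tolerance $\eps$. Integrating (\ref{transfer}) over a feature distribution gives the same inequality for the excess risks of a predictor. For $\delta=0$, the surrogate is exactly calibrated at every $p$ whose suboptimal reports all have regret greater than $\eps$.

\subsection{Lower Bounds}

The next theorem, proved in Appendix \ref{app:lower}, shows that the upper bounds must involve $\log n$ and $1/\eps$.

\begin{theorem}\label{thm:lower}
The following hold.
\begin{itemize}
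\item[(i)] For integers $s\ge1$ and $N>2s$, there is a property on $n=\binom Ns$ outcomes with $\flt(\gamma)\le1$ and $\cvx(\gamma^\eps)\ge N-2s+1$ for all $0\le\eps<2s/N$.
\item[(ii)] For infinitely many $n$, there is a target loss with $\flt_{3/5}(\ell)\le1$ and $\cvx_\delta(\ell)\ge\frac15\log_2n$ for all $\delta<2/3$.
\item[(iii)] For every even $n\ge4$, there is a target loss with $\flt_{1/2-1/n}(\ell)\le3$ and $\cvx_\delta(\ell)\ge n/2$ for all $\delta<1/2$.
\end{itemize}
\end{theorem}

With $s=1$, part (i) gives $\cvx(\gamma)=n-1$, so the tolerance in Theorem \ref{thm:main} cannot be removed. If $1/\eps\ge4$ is an integer and $N=s/\eps$, then $\log n\le s\log(e/\eps)$, and part (i) gives
\[
\cvx(\gamma^\eps)\ge\frac{\log n}{2\eps\log(e/\eps)} .
\]
Parts (ii) and (iii) show that the upper bound in (\ref{sandwichloss}) cannot be $o(\log n)$ at fixed $\eps$ and fixed certificate size, and cannot be polynomial in $\flt_\delta(\ell)$, $\log n$ and $\log(1/\eps)$.

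\begin{remark}
Our results concern dimension only. We do not claim that $L$ or $\psi$ can be evaluated efficiently, or that $1/\eta$ is polynomially bounded. The exponents in the upper and lower bounds do not match.
\end{remark}

\section{Examples}

\subsection{Estimators with Short Certificates}

{\bf Estimating Equations.} Let $V:\mathcal{R}\times\mathcal{Y}\to\R^k$ be arbitrary, and suppose that $\gamma(p)=\{r:\E_pV(r,Y)=0\}$ is never empty. The equations themselves define a certifying $k$-flat. Hence every identifiable property is, up to the tolerance $\eps$, elicited by a strongly convex loss of dimension $\mathrm{poly}(k,\log n,1/\eps)$. In this sense, the complexities that \cite{FK21} attaches to the identifiable, strictly convex and strongly convex classes are polynomially related.

{\bf Constrained Learning.} Let $\gamma(p)$ be the solution set of
\[
\min_{\theta\in\R^a}\ \E_pf_0(\theta,Y)\quad\mathrm{s.t.}\quad\E_pf_j(\theta,Y)\le0,\quad j=1,\dots,J,
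\]
where each $f_j(\cdot,y)$ is convex and differentiable, and a KKT pair $(\theta,\lambda)$ exists for every $p$. Fixing the expectations of $\nabla f_0+\sum_j\lambda_j\nabla f_j$ and of $f_1,\dots,f_J$ at $\theta$ preserves the KKT conditions. Thus $\flt(\gamma)\le a+J$, and Theorem \ref{thm:main} replaces the problem by an unconstrained one.

{\bf Statistical Queries.} Suppose a deterministic algorithm finds a correct report from $k$ adaptively chosen expectations, answered exactly. Its queries at $p$ define a $k$-flat on which its run is unchanged, so $\flt(\gamma)\le k$. Conversely, by Lemma \ref{lem:decode}, Algorithm \ref{alg} solves $\gamma^\eps$ with $Tb$ statistical queries of tolerance $\tau/\kappa$. Flat certificates, deterministic statistical queries and convex surrogates are therefore equivalent up to the polynomial losses and the change of tolerance in (\ref{sandwich}).

\subsection{Comparison with Linear Embeddings}

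Low-rank surrogates and label embeddings predict from a fixed vector of expectations. The next result, proved in Appendix \ref{app:linear}, shows that no such scheme can give Theorem \ref{thm:main}.

\begin{proposition}\label{prop:linear}
Let $n\ge4$ be a power of two. There is a target loss with $\flt_0(\ell)\le3$, and hence $\cvx_{1/12}(\ell)=O(\log^4n)$, with the following property. If $B\in\R^{d\times n}$ and a link $\psi$ satisfy $\reg_\ell(\psi(Bp),p)\le1/12$ for all $p\in\Delta$, then $d\ge n/4$.
\end{proposition}

\section{Conclusions}

Once a small error is allowed, the number of expectations that certify a report determines the dimension of convex risk minimization, up to a polynomial in that number, $\log n$ and $1/\eps$. The main tool is a cover of the simplex with few colors, which turns an adaptive search into a smooth one. We have not characterized the exact convex calibration dimension of a target loss. In particular, we do not know whether $\cvx_\eps(\ell)$ is polynomial in $\flt_0(\ell)$, $\log n$ and $\log(1/\eps)$. The optimal exponents, and the best constant $\eta$ in a given dimension, also remain open.

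\appendix
\section{Appendix}

The proofs appear in the following order.
\begin{itemize}
\item Section \ref{app:aux} collects standard tools.
\item Sections \ref{app:cert} and \ref{app:cover} prove the lemmas of Section \ref{sec:approach}.
\item Sections \ref{app:lemmas} and \ref{app:main} prove the characterization.
\item Sections \ref{app:lower} and \ref{app:linear} prove the lower bounds.
\end{itemize}

\subsection{Auxiliary Results}\label{app:aux}

We use the following classical facts.
\begin{itemize}
\item[(F1)] \emph{Hoeffding's lemma.} If $X\in[-1,1]$, then $\log\E e^{\lambda(X-\E X)}\le\lambda^2/2$ for all real $\lambda$.
\item[(F2)] For $q,q'\in\Delta$, we have $\frac14\|q-q'\|_1^2\le\|\sqrt q-\sqrt{q'}\|_2^2\le\KL(q\|q')$ and $\KL(q\|\pi)\le\log n$.
\item[(F3)] \emph{Auerbach's lemma.} Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
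\item[(F4)] For every nonempty finite $X\subset\R^n$, there are $m=O(\log(2|X|))$ and a $1$-Lipschitz map $f:\R^n\to\R^m$ with $\|f(x)-f(x')\|_2\ge\frac12\|x-x'\|_2$ for all $x,x'\in X$. The Johnson--Lindenstrauss lemma \cite{JL84} gives $f$ on $X$, and Kirszbraun's theorem \cite{Kir34} extends it.
\item[(F5)] \emph{Borsuk--Ulam theorem.} A continuous map $S^D\to\R^d$ with $d\le D$ takes equal values at some antipodal pair. \emph{Gale's lemma.} For $D,s\ge1$, there are $2s+D$ points of $S^D$ such that every open hemisphere contains at least $s$ of them. See \cite{Mat03} for both.
\item[(F6)] A finite concave function on a simplex is lower semicontinuous \cite[Theorem 10.2]{Roc70}.
\end{itemize}

\begin{lemma}\label{lem:mw}
Let $p\in\Delta$, $g_1,\dots,g_T\in[-1,1]^n$, $q_1=\pi$ and $q_{t+1}=U(q_t,g_t)$. Then $\ip{g_t}{p-q_t}<\tau$ for some $t\le T$.
\end{lemma}
\begin{proof}
By (F1),
\[
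\KL(p\|q_{t+1})-\KL(p\|q_t)=-\tau\ip{g_t}{p}+\log\sum_yq_{t,y}e^{\tau g_{t,y}}\le-\tau\ip{g_t}{p-q_t}+\frac{\tau^2}2 .
\]
If the claim failed, we would have $\KL(p\|q_{T+1})\le\log n-T\tau^2/2<0$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:robust} and \ref{lem:few}}\label{app:cert}

\begin{proof}[Proof of Lemma \ref{lem:robust}]
Let $F=\{q\in\Delta:Wq=Wc\}$ be a $k$-flat on which a report $r_c$ is correct throughout. Let $E\subseteq\R^n$ be spanned by the rows of $W$ and the all-ones vector, and put $j:=\dim E\le k+1$.

Since $c$ has full support, $f\mapsto\sum_yc_y|f(y)|$ is a norm on $\R^n$. By (F3) and the Hahn--Banach theorem, there are a basis $f_1,\dots,f_j$ of $E$ and vectors $s_1,\dots,s_j\in[-1,1]^n$ with
\[
\sum_yc_y|f_i(y)|=1,\qquad\sum_yc_ys_i(y)f_l(y)=\mathbf 1\{i=l\}.
\]
Set $\theta:=\eps/6$ and $R:=(k+1)/\theta$, so that $8\tau R=\theta$ and $8\tau\le\theta$. Let $S:=\{y:\sum_i|f_i(y)|\le R\}$. Markov's inequality gives $c(\mathcal{Y}\setminus S)\le\theta$. Define the $y$-th column of $\Phi_c$ as
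\[
R^{-1}(f_1(y),\dots,f_j(y),0,\dots,0)\ \text{ if }y\in S,\qquad(0,\dots,0,1)\ \text{ if }y\notin S.
\]
This is a test matrix. Since $j<\kappa$, its last row is the indicator of $\mathcal{Y}\setminus S$.

Suppose $\|\Phi_c(p-c)\|_1\le8\tau$, and put $\alpha_i:=\sum_{y\in S}(p_y-c_y)f_i(y)$. Then $\sum_i|\alpha_i|\le\theta$ and $p(\mathcal{Y}\setminus S)\le2\theta$. Let $\tilde p$ agree with $p$ on $S$ and with $c$ elsewhere, and define
\[
w_y:=c_y\Big(\theta-\sum_i\alpha_is_i(y)\Big)\in[0,2\theta c_y],\qquad q:=\frac{\tilde p+w}{1+\theta}\ge0 .
\]
For each $l$, we have $\ip{f_l}{\tilde p}=\ip{f_l}{c}+\alpha_l$ and $\ip{f_l}{w}=\theta\ip{f_l}{c}-\alpha_l$. Hence $\ip{f}{q}=\ip{f}{c}$ for all $f\in E$. In particular, $q$ has total mass one and lies in $F$. Finally,
\[
\|q-p\|_1\le\|q-(1+\theta)q\|_1+\|w\|_1+\|\tilde p-p\|_1\le\theta+2\theta+3\theta=\eps .
\]
Thus $r_c\in\gamma(q)\subseteq\gamma^\eps(p)$.
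\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:few}]
For a test matrix $\Phi$ and $\sigma\in\{\pm1\}^\kappa$, we have $\Phi^\top\sigma\in[-1,1]^n$. Form the tree with root $\pi$ in which a node $c$ has the children $U(c,\Phi_c^\top\sigma)$, $\sigma\in\{\pm1\}^\kappa$. All nodes lie in $\Delta^\circ$. Let $\mathcal{C}$ be the set of nodes of depth less than $T$, so that $|\mathcal{C}|\le2^{\kappa T}$.

Given $p$, descend from the root, choosing at each node $c$ a sign vector with $\ip{\Phi_c^\top\sigma}{p-c}=\|\Phi_c(p-c)\|_1$. By Lemma \ref{lem:mw}, this quantity is less than $\tau$ at one of the first $T$ nodes.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cover}}\label{app:cover}

\begin{proof}
{\bf Step 1: a continuous representative.} The outer objective in (\ref{lagr}) is $\KL(q\|\pi)+\Lambda\|p-q\|_\G$. It is continuous on $\Delta\times\Delta$ and strictly convex in $q$. Its minimizer $q(p)$ is therefore unique and continuous in $p$. Comparison with $q=p$ gives $\Lambda\|p-q(p)\|_\G\le\log n$, that is,
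\begin{equation}\label{close}
\|p-q(p)\|_\G\le\tau .
\end{equation}
By the minimax theorem, (\ref{lagr}) has a saddle point $(q(p),\bar g)$ with $\bar g\in\operatorname{conv}\G$. Then $q(p)$ minimizes $\KL(q\|\pi)-\Lambda\ip{\bar g}{q}$, so $q(p)_y$ is proportional to $e^{\Lambda\bar g_y}$.

{\bf Step 2: a small net.} Put $\rho:=\tau/16$ and $s:=\lceil\Lambda^2/(2\rho^2)\rceil$. To each $(g^1,\dots,g^s)\in\G^s$, associate its average $\hat g$ and the distribution $\hat q$ proportional to $e^{\Lambda\hat g}$. Let $X$ be the set of all vectors $\sqrt{\hat q}$ obtained in this way. Then $|X|\le M^s$.

Fix $p$, write $q=q(p)$, and draw $g^1,\dots,g^s$ independently from a distribution on $\G$ with mean $\bar g$. We have
\[
\KL(q\|\hat q)=\Lambda\ip{\bar g-\hat g}{q}+\log\sum_yq_ye^{\Lambda(\hat g_y-\bar g_y)} .
\]
The first term has mean zero. By Jensen's inequality, independence and (F1), the second has mean at most $\Lambda^2/(2s)\le\rho^2$. By (F2), $\sqrt{q(p)}$ is within Euclidean distance $\rho$ of some point of $X$.

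{\bf Step 3: dimension reduction.} Let $f:\R^n\to\R^m$ be given by (F4) for this set $X$. Then
\[
m=O(s\log M)=O(\tau^{-4}\log^2n\log M).
\]
The map $H(p):=f(\sqrt{q(p)})$ is continuous. Suppose $\|H(p)-H(p')\|_2\le\rho$, and choose $x,x'\in X$ within $\rho$ of $\sqrt{q(p)}$ and $\sqrt{q(p')}$, respectively. Then $\|f(x)-f(x')\|_2\le3\rho$, so $\|x-x'\|_2\le6\rho$ and $\|\sqrt{q(p)}-\sqrt{q(p')}\|_2\le8\rho$. By (F2), $\|q(p)-q(p')\|_1\le16\rho=\tau$. Together with (\ref{close}), this shows that
\begin{equation}\label{fiber}
\|H(p)-H(p')\|_2\le\rho\quad\Longrightarrow\quad\|p-p'\|_\G\le3\tau .
\end{equation}

{\bf Step 4: coloring.} Put $h:=\rho/\sqrt m$ and $a:=1/(2m+2)$. Give color $i\in\{0,\dots,m\}$ to the cubes
\[
h\Big(v+\frac{i}{m+1}(1,\dots,1)+[a,1-a]^m\Big),\qquad v\in\mathbb{Z}^m .
\]
They are closed, have diameter at most $\rho$, and are disjoint within each color. A point $x\in\R^m$ misses all cubes of color $i$ only if some coordinate of $x/h$ is at distance less than $a$ from $\mathbb{Z}+i/(m+1)$. These $m+1$ translates of $\mathbb{Z}$ are at least $2a$ apart, so each of the $m$ coordinates excludes at most one color. Hence the cubes cover $\R^m$.

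Take as cells the nonempty preimages of the cubes under $H$. They are compact, and there are finitely many because $H(\Delta)$ is bounded. Property (i) is inherited from the cubes, and (ii) follows from (\ref{fiber}).
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:decode} and \ref{lem:single}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:decode}]
Since $\xi(e)\in\operatorname{conv}\Xi$, we have $|\ip{\xi(e)}{x}|\le\|x\|_*$ for all $x$. The blocks of $A(q_t)$ are test matrices, so $g_t\in[-1,1]^n$. The weights that define $\xi(e)$ have entropy at most $\log|\Xi|$, and therefore
\[
\ip{\xi(e)}{e}\ge\frac1\beta\log\sum_{v\in\Xi}\exp(\beta\ip{v}{e})-\frac{\log|\Xi|}{\beta}\ge\|e\|_*-\tau .
\]
For an accurate transcript, it follows that
\[
\ip{g_t}{p-q_t}=\ip{\xi(e_t)}{e_t}+\ip{\xi(e_t)}{A(q_t)p-u_t}\ge\|e_t\|_*-2\tau .
\]
By Lemma \ref{lem:mw}, the index $t$ chosen by the algorithm has $\|e_t\|_*<3\tau$. Accuracy then gives $\|A(q_t)(p-q_t)\|_*\le4\tau$.

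Let $P\ni q_t$ be the chosen cell and $c=c(P)$. One block of $A(q_t)$ equals $\Phi_c$. Using (\ref{cellcert}),
\[
\|\Phi_c(p-c)\|_1\le\|\Phi_c(p-q_t)\|_1+\|\Phi_c(q_t-c)\|_1\le8\tau .
\]
Lemma \ref{lem:robust} yields $r_c\in\gamma^\eps(p)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:single}]
{\bf Step 1: bounded derivatives.} The maps $A$ and $\xi$ are $C^\infty$ and bounded, with bounded derivatives of every order. The map $U$ is $C^\infty$ near the compact set $\Delta\times[-1,1]^n$. By induction on $t$, each $q_t$, and hence each $a_t(\cdot,y)$, is a $C^\infty$ function of $u$ with globally bounded first and second derivatives. The functions $\varphi,\varphi',\varphi''$ are bounded as well. So there is a constant $B$, independent of $\omega$, such that for all $u,y,t$,
\[
\|\nabla_{u_i}h_t\|_2\le B\quad(i<t),\qquad\|\nabla^2_{u_iu_j}h_t\|_{\rm op}\le B\quad\big(i,j\le t,\ (i,j)\ne(t,t)\big).
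\]
The function $h_t$ does not depend on $u_i$ for $i>t$. The block $\nabla^2_{u_tu_t}h_t$ is diagonal, with entries $1-\varphi''(u_{t,l})a_{t,l}\in[\frac12,\frac32]$. Choose $\omega$ so small that
\[
T^3B\omega\le\frac14,\qquad TB\omega^2\le\frac{\tau}{2\kappa}.
\]

{\bf Step 2: convexity.} In the variables $z$, the $(i,j)$ block of the Hessian of $\omega^{2t}h_t$ is $\omega^{2t-i-j}\nabla^2_{u_iu_j}h_t$ for $i,j\le t$. The exponent is at least one unless $i=j=t$. Thus $\nabla_z^2L$ is a diagonal matrix with entries in $[\frac12,\frac32]$, plus a symmetric matrix of norm at most $T^3B\omega\le\frac14$. This proves the Hessian bounds.

{\bf Step 3: accuracy.} Let $z^*$ be the minimizer of $L(\cdot,p)$ and $u$ its transcript. Since $\sum_yp_ya_t(u,y)=A(q_t)p$, stationarity in the $t$-th block reads
\[
u_t-\varphi'(u_t)\odot A(q_t)p=-\sum_{t'>t}\omega^{2(t'-t)}\sum_yp_y\nabla_{u_t}h_{t'}(u,y),
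\]
where $\odot$ is the coordinatewise product. Every coordinate on the right has absolute value at most $TB\omega^2\le\tau/(2\kappa)\le1$. As $|\varphi'|\le1$ and $A(q_t)p\in[-1,1]^b$, we get $u_t\in[-2,2]^b$, where $\varphi'=1$. Consequently, $\|u_t-A(q_t)p\|_*\le\tau/2$ for every $t$.

By Step 1, the maps $z\mapsto u_t-A(q_t)p$ are Lipschitz from $\|\cdot\|_2$ to $\|\cdot\|_*$, with a constant $K$ independent of $t$ and $p$. Strong convexity gives $\reg_L(z,p)\ge\frac18\|z-z^*\|_2^2$. The claim therefore holds with $\eta:=\tau^2/(32K^2)$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:decode} and \ref{lem:single} give every claim except the bound on $d$. We have $T=O(\tau^{-2}\log n)$ and $\log M=O(\kappa T)$, so $m=O(\kappa\tau^{-6}\log^3n)$. By (\ref{params}),
\[
d=T(m+1)\kappa=O(\kappa^2\tau^{-8}\log^4n)=O\big((k+1)^{10}\eps^{-16}\log^4n\big).\qedhere
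\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The left inequalities are the bound $\flt\le\cvx$ of \cite{FFW21}, whose proof we recall. If $z$ minimizes $L(\cdot,p)$, there are subgradients $v_y\in\partial L(z,y)$ with $\sum_yp_yv_y=0$. Then $z$ is a minimizer, and $\psi(z)$ is correct, on the whole $d$-flat $\{q\in\Delta:\sum_yq_yv_y=0\}$.

For the right inequality in (\ref{sandwich}), apply Theorem \ref{thm:main} to $\gamma^\delta$ and use $(\gamma^\delta)^\eps(p)\subseteq\gamma^{\delta+\eps}(p)$. For (\ref{sandwichloss}), apply it to $p\mapsto\{r:\reg_\ell(r,p)\le\delta\}$. The function $\reg_\ell(r,\cdot)$ is $1$-Lipschitz in $\|\cdot\|_1$, so $\reg_L(z,p)\le\eta$ implies $\reg_\ell(\psi(z),p)\le\delta+\eps$. If instead $\reg_L(z,p)>\eta$, then (\ref{transfer}) holds because $\reg_\ell\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{lem:bu}
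Let $p:S^D\to\Delta$ be continuous, with $\gamma(p(w))\cap\gamma(p(-w))=\emptyset$ for all $w$. Then $\cvx(\gamma)\ge D+1$.
\end{lemma}
\begin{proof}
Suppose $(L,\psi)$ satisfies (\ref{problem}) with $d\le D$. For $\lambda\ge0$, put $V_\lambda(q):=\min_z\{L(z,q)+\lambda\|z\|_2^2\}$. Each $V_\lambda$ is finite, concave and upper semicontinuous on $\Delta$, hence continuous by (F6). As $\lambda\downarrow0$, we have $V_\lambda\downarrow V_0$, and the convergence is uniform by Dini's theorem.

For $\lambda>0$, the minimizer is unique. It stays in a bounded set as $q$ varies, because each $L(\cdot,y)$ has an affine minorant. It is therefore continuous in $q$. By (F5), there is $w_\lambda$ such that $p(w_\lambda)$ and $p(-w_\lambda)$ have the same minimizer, which then also minimizes at their midpoint. Thus
\[
2V_\lambda\Big(\frac{p(w_\lambda)+p(-w_\lambda)}2\Big)=V_\lambda(p(w_\lambda))+V_\lambda(p(-w_\lambda)).
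\]
Along a subsequence, $w_\lambda\to w$, and the same identity holds for $V_0$ and $w$. It follows that any minimizer $z$ of $L$ at the midpoint is a minimizer at both $p(w)$ and $p(-w)$. Then $\psi(z)$ is correct at both, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) The outcomes are the $s$-element subsets of $\{1,\dots,N\}$, and the reports are $r\in\{1,\dots,N\}$. Put $x_r(p):=\Pr_p(r\in Y)$, so that $\sum_rx_r(p)=s$. Let $\gamma(p):=\{r:x_r(p)\ge s/N\}$. Fixing one such $x_r$ certifies $r$, so $\flt(\gamma)\le1$. If $\eps<2s/N$, every $r\in\gamma^\eps(p)$ has $x_r(p)\ge s/N-\eps/2>0$.

Let $v_1,\dots,v_N\in S^{N-2s}$ be the points of Gale's lemma. Define $p(w)_y$ to be proportional to $\prod_{r\in y}\max\{\ip{v_r}{w},0\}$. The normalizing sum is positive, so $p(\cdot)$ is continuous. Moreover, $x_r(p(w))>0$ only if $\ip{v_r}{w}>0$. Hence $\gamma^\eps(p(w))$ and $\gamma^\eps(p(-w))$ are disjoint, and Lemma \ref{lem:bu} applies.

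(ii) In the same construction, take $N=5j$, $s=2j$ and $\ell(r,y):=\mathbf 1\{r\notin y\}$. A report with $x_r\ge2/5$ has regret at most $3/5$, so $\flt_{3/5}(\ell)\le1$. An open hemisphere contains at most $N-s=3j$ of the points $v_r$, and hence $\max_rx_r(p(w))\ge2/3$. A report with regret less than $2/3$ at $p(w)$ must therefore have $\ip{v_r}{w}>0$. For $\delta<2/3$, Lemma \ref{lem:bu} gives $\cvx_\delta(\ell)>N/5\ge\frac15\log_2n$.

(iii) Let $N=n/2$. The outcomes are the pairs $(i,\pm1)$ with $i\le N$, the reports are $\sigma\in\{\pm1\}^N$, and $\ell(\sigma,(i,a)):=\mathbf 1\{\sigma_i\ne a\}$. At $p$, an optimal report $\sigma$ has risk $\rho=\sum_i\min\{p_{i,+},p_{i,-}\}\le1/2$. Choose $i$ whose term is at least $\rho/N$. On the $3$-flat that fixes $\ell(\sigma,q)$, $q_{i,+}$ and $q_{i,-}$, the optimal risk is at least $\rho/N$. The regret of $\sigma$ there is at most $\rho(1-1/N)\le1/2-1/n$.

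For $w\in S^{N-1}$, let $p(w)_{i,\pm}:=\max\{\pm w_i,0\}/\|w\|_1$. The optimal risk at $p(w)$ is zero, and the risks of any report at $p(w)$ and $p(-w)$ add up to one. No report has regret less than $1/2$ at both, so Lemma \ref{lem:bu} gives $\cvx_\delta(\ell)\ge N$ for $\delta<1/2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:linear}}\label{app:linear}

\begin{proof}
Let $N=n/2$, and let $H_1,\dots,H_N\in\{\pm1\}^N$ be the rows of a Hadamard matrix. The outcomes are $a_1,\dots,a_N,b_1,\dots,b_N$, and the reports are $0,1,\dots,N$. Put $S_i:=\{b_l:H_{il}=-1\}$ and $\alpha(p):=\sum_jp(a_j)$. Define the linear gains
\[
G_0(p):=0,\qquad G_i(p):=2p(a_i)-\alpha(p)-p(S_i)\in[-1,1],
\]
and the loss $\ell(r,p):=(1-G_r(p))/2$.

{\bf Step 1: certificates.} Suppose that $p(a_i)\ge\alpha(p)/2$ for some $i$. On the flat that fixes $q(a_i)$, $\alpha(q)$ and $q(S_i)$, the gain $G_i$ is constant and all other gains are nonpositive. So $i$ or $0$ is optimal throughout. Otherwise, let $i$ be the first index with $\sum_{j\le i}p(a_j)>\alpha(p)/2$. The groups $\{a_j:j<i\}$, $\{a_i\}$ and $\{a_j:j>i\}$ each have mass at most $\alpha(p)/2$. On the flat that fixes these three masses, the report $0$ is optimal. Thus $\flt_0(\ell)\le3$.

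{\bf Step 2: an invisible direction.} Suppose $d<n/4$, so that $d+1\le N/2$. Let $E\subseteq\R^N$ consist of the signed measures on $b_1,\dots,b_N$ that have total mass zero and are annihilated by $B$. Then $\dim E\ge N/2$. With $\Pi$ the orthogonal projection onto $E$, we have $\sum_i\|\Pi H_i\|_2^2=N\dim E$. Hence some $x=\Pi H_i$ has $\|x\|_2^2\ge N/2$, and
\[
\ip{H_i}{x}=\|x\|_2^2\ge\sqrt{N/2}\,\|x\|_2\ge\|x\|_1/\sqrt2 .
\]

{\bf Step 3: two confusable distributions.} Rescale $x$ so that $\|x\|_1=2$, and write $x=\nu^+-\nu^-$ with probability vectors $\nu^\pm$. Then $\nu^-(S_i)-\nu^+(S_i)=\ip{H_i}{x}/2\ge1/\sqrt2$. Let $\mu\in[0,1]$ be the average of $\nu^+(S_i)$ and $\nu^-(S_i)$, and let
\[
p^\pm:=\frac{\mu\,\delta_{a_i}+\nu^\pm}{1+\mu},
\]
where $\delta_{a_i}$ is the point mass at $a_i$. We have $Bp^+=Bp^-$, so the link returns the same report at both. Also, $G_i(p^+)=-G_i(p^-)\ge1/(4\sqrt2)$, and every other gain is nonpositive at both. The report $i$ has regret at least $1/(8\sqrt2)$ at $p^-$, and every other report has at least this regret at $p^+$. Since $1/(8\sqrt2)>1/12$, this is a contradiction.
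\end{proof}

\end{document}
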